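\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newtheorem*{remark*}{Remark}

\title{Contiguous Cake Cutting:\\ Sharp Thresholds for Stability and for Fixed Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider dividing a cake into contiguous pieces among agents with additive valuations, and determine exactly how much envy must be tolerated in order to meet two further requirements.
The first is stability when new agents arrive.
We prove that one can always jointly choose allocations before and after the arrival of $k$ agents, both with envy ratio at most $\sqrt2$, so that no original agent's utility rises by a factor of more than $3\sqrt2$ or falls by a factor of more than $\sqrt2\,(k+3)$.
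For every smaller ratio, an absolute constant number of arrivals can force arbitrarily large multiplicative gains and losses, however the two allocations are chosen.
The second requirement is a fixed ordering of the agents.
For piecewise constant valuations, if the ordering admits an envy-free allocation, then additive envy $1/2$ can be achieved in that ordering in polynomial time, whereas achieving any smaller constant, or any constant envy ratio, is NP-hard.
\end{abstract}

\section{Introduction}

In \emph{cake cutting}, a resource such as a stretch of coastline or a period of machine time is to be shared by agents who disagree about which of its parts are valuable.
A theorem of \citet{Stromquist80} guarantees an allocation that is both \emph{contiguous}, in that each agent gets one interval, and \emph{envy-free}, in that nobody would rather have someone else's interval.
Such allocations are hard to compute \citep{KawaseRoSa26}, and much of the algorithmic work therefore settles for bounded envy.
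In polynomial time one can ensure that no agent values another piece at more than about twice her own \citep{ArunachaleswaranBaKu19,BarmanKu23}.

Contiguous envy-free allocations can also be very rigid.
\citet{GoldbergHoSu20} built instances in which a single requirement at the left end of the cake sets off a chain of forced cuts that runs all the way to the right end.
From this they derived NP-hardness for several constrained problems, including the one in which the agents must be served in a given order.
Their chain survives an additive envy of $0.01$.

How much envy does it take for such rigidity to disappear?
We study this question in two forms.
Suppose first that a few agents join a large population and the cake is divided anew.
Can the others keep roughly the utility that they had, or can fairness force a chain reaction that ruins some of them and enriches others?
Suppose next that the order of service is prescribed and is compatible with envy-freeness.
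How close to envy-freeness can an efficient algorithm get?
We show that both questions have a sharp threshold, and we locate it.

\subsection{Our Contributions}

An allocation has \emph{envy ratio} at most $c$ if no agent values any piece at more than $c$ times her own.
Our main result is that, for additive valuations, the threshold for stability is $c=\sqrt2$.

In Section~\ref{sec:stable} we prove the positive half.
For any population and any $k$ newcomers, there are allocations before and after the arrival, both with envy ratio at most $\sqrt2$, in which no original agent gains more than a factor of $3\sqrt2$.
At most $k$ of them lose more than this factor, and none loses more than a factor of $\sqrt2\,(k+3)$.
The bounds do not depend on the size of the population or on the valuations, and the theorem also covers departures and changes of valuation.
It is an existence result about a jointly chosen \emph{pair} of allocations; we obtain neither an efficient algorithm nor a single rule that serves all populations at once.

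In Section~\ref{sec:unstable} we show that no bound of this kind holds below $\sqrt2$.
There is an absolute constant $k$ with the following property.
For every $c<\sqrt2$ and every $L$, there are piecewise constant valuations for which $k$ newcomers multiply the utility of one agent by at least $L$ and divide that of another by at least $L$, in \emph{every} pair of allocations with envy ratio at most $c$.
In particular, no rule with such an envy ratio is population-monotonic up to any finite factor.

In Section~\ref{sec:order} we settle the approximability of the fixed-ordering problem for piecewise constant valuations, under the promise that the ordering admits an envy-free allocation.
A greedy algorithm attains additive envy $1/2$, and we prove that every smaller constant is NP-hard to attain.
The previous hardness bound was $0.01$ \citep{GoldbergHoSu20}.
The same reduction rules out every constant envy ratio.

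\subsection{Further Related Work}

Without contiguity, envy-freeness is compatible with \emph{population-monotonicity}, the requirement that nobody gains when agents arrive: the rule that maximizes the product of utilities has both properties \citep{SegalhaleviSz19}.
The work closest to our stability results is that of \citet{SegalhaleviSz18}, who showed that with contiguous pieces no proportional and Pareto-optimal rule is population-monotonic, and who gave monotonic rules under a weaker efficiency requirement.
Our impossibility result assumes bounded envy in place of Pareto-optimality, and it excludes approximate monotonicity as well.
\citet{Segalhalevi18} considered redividing a cake so as to balance proportionality against existing ownership.

For unconstrained orderings, \citet{GoldbergHoSu20} achieved additive envy $1/3$ in polynomial time, and \citet{BarmanKu23} achieved additive envy $1/4+o(1)$ together with envy ratio $2+o(1)$.
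\citet{KawaseRoSa26} proved PPAD-completeness for additive valuations and inverse-polynomial additive envy.
When the ordering is fixed, an equitable allocation still exists \citep{CechlarovaDoPi13}, while for indivisible items on a line it is NP-hard to decide whether envy-freeness up to one item can be attained \citep{KawaseRoSa24}.

Our proofs use several known ideas.
Equalizing fractional demands by a fixed-point argument and then extracting a matching is a classical technique; see \citet{Gale84}.
Agents who pick one piece from each of two partitions appear in multi-cake division \citep{CloutierNySu10}.
Isolating gadgets by counting cuts is the method of \citet{GoldbergHoSu20}, and Claim~\ref{clm:poor} uses the two-point sampling of \citet{ChorGo89}.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$.
The cake is $[0,1]$, and each agent $i$ has a non-negative integrable density with total mass $1$.
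Her value $v_i(I)$ for an interval $I$ is the integral of this density over $I$.
A valuation is \emph{piecewise constant} if the density is a step function, and \emph{piecewise uniform} if the density moreover takes only one nonzero value.
In computational statements, step functions are given explicitly by rational numbers.

A \emph{partition} into $n$ \emph{pieces} is given by $0=x_0\le x_1\le\dots\le x_n=1$.
Its pieces are the intervals $[x_{j-1},x_j]$, and $x_1,\dots,x_{n-1}$ are its \emph{cuts}.
An \emph{allocation} $X$ for $n$ agents is a partition into $n$ pieces together with a bijection between agents and pieces.
Thus all allocations in this paper are contiguous and use the whole cake.
The \emph{utility} $u_i(X)$ is the value of agent $i$ for her piece.
The allocation is \emph{$\varepsilon$-envy-free} if $v_i(P)\le u_i(X)+\varepsilon$ for every agent $i$ and piece $P$, and \emph{envy-free} if this holds with $\varepsilon=0$.
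For $c\ge1$, it has \emph{envy ratio at most $c$} if $v_i(P)\le c\cdot u_i(X)$ for every $i$ and $P$; in that case all utilities are positive.

Two intervals \emph{overlap} if their intersection has positive length.
An interval is \emph{cut} if its interior contains a cut; otherwise it is contained in a single piece.
We say that $[a',b']$ is \emph{strictly inside} $[a,b]$ if $a<a'\le b'<b$.
Our constructions use a longer cake and unnormalized densities, which are to be rescaled at the end.

\section{Stability at Envy Ratio $\sqrt2$}
\label{sec:stable}

In this section, we compare two populations that share a set $N$ of agents.
The agents in a set $A$ belong only to the first population, and those in a set $B$ only to the second.

\begin{theorem}\label{thm:stable}
Let $N\neq\emptyset$, $A$, and $B$ be disjoint finite sets of agents.
There exist allocations $X$ for $N\cup A$ and $Y$ for $N\cup B$, both with envy ratio at most $\sqrt2$, such that every $i\in N$ satisfies
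\[
u_i(X)\le \sqrt2\,(|B|+3)\,u_i(Y)
\qquad\text{and}\qquad
u_i(Y)\le \sqrt2\,(|A|+3)\,u_i(X).
\]
Moreover, the first inequality holds with the factor $3\sqrt2$ for all but at most $|B|$ agents of $N$, and the second for all but at most $|A|$.
\end{theorem}

Arrivals correspond to $A=\emptyset$, and a change in one agent's valuation corresponds to $|A|=|B|=1$.
The linear dependence on $|B|$ cannot be avoided, as a single agent joined by $|B|$ copies of herself shows.

An agent's utility can change a lot only if a piece of one partition contains many pieces of the other.
To prevent this, we let each agent in $N$ choose a piece from both partitions at once, subject to a rule: if one of her pieces is strictly inside a piece of the other partition, then her other piece must have a piece strictly inside it.
When the demand for all pieces is equal, the containing pieces are then almost as numerous as the contained ones.
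The main point is that any ratio above $\sqrt2$ leaves enough freedom to obey this rule.

Let $m=|N\cup A\cup B|$.
After reparametrizing the cake by the increasing homeomorphism $t\mapsto (t+\sum_i v_i([0,t]))/(m+1)$, we may assume that $v_i(I)\le (m+1)|I|$ for every agent $i$ and interval $I$.
Fix $c>\sqrt2$ and set
\[
\kappa=\frac{c-2/c}{2m(m+1)}>0.
\]
Consider partitions $X$ and $Y$ into $|N\cup A|$ and $|N\cup B|$ pieces.
A piece is \emph{acceptable} to an agent if its value to her is at least $1/c$ times that of her best piece in the same partition.
For intervals $I=[a,b]$ and $J=[a',b']$, the \emph{depth} of $J$ in $I$ is
\[
d(J,I)=\max\{0,\min\{\kappa,\;a'-a,\;b-b'\}\},
\]
which is positive exactly when $J$ is strictly inside $I$.
The \emph{score} of a piece $I$ of either partition is
\[
s(I)=\max_J d(J,I)-\max_J d(I,J),
\]
where $J$ ranges over the pieces of the other partition.
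Scores lie in $[-\kappa,\kappa]$ and depend continuously on the cuts.
No piece is strictly inside another piece of its own partition, so at most one of the two maxima is positive.
Hence $s(I)>0$ exactly when some piece is strictly inside $I$, and $s(I)<0$ exactly when $I$ is strictly inside some piece, which is then unique.
It follows that
\begin{equation}\label{eq:nested}
s(I)+s(J)\ge0\quad\text{whenever the piece $J$ is strictly inside the piece $I$.}
\end{equation}
A pair $(P,Q)$ of an $X$-piece and a $Y$-piece is \emph{good} for an agent if both pieces are acceptable to her and $s(P)+s(Q)\ge0$.

\begin{lemma}\label{lem:good}
For all partitions $X$ and $Y$ as above, every agent has a good pair.
\end{lemma}

\begin{proof}
Suppose that an agent with valuation $v$ has no good pair.
Let $P^*$ and $Q^*$ be best pieces for her in $X$ and $Y$, with values $M_X$ and $M_Y$.
Both values are at least $1/m$, and by symmetry we may assume that $M_X\ge M_Y$.

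If $P^*$ were strictly inside a $Y$-piece, that piece would be acceptable, and \eqref{eq:nested} would give a good pair.
Thus $s(P^*)\ge0$.
Since $(P^*,Q^*)$ is not good, we get $s(Q^*)<0$ and $s(P^*)<\kappa$.
So $Q^*$ is strictly inside an $X$-piece $P$, which by \eqref{eq:nested} cannot be acceptable.
Therefore $M_Y\le v(P)<M_X/c$.

Remove an interval of length $\kappa$ from each end of $P^*$.
This removes value at most $2\kappa(m+1)\le(c-2/c)M_Y$, so a closed interval $P'$ remains, with
\[
v(P')>cM_Y-(c-2/c)M_Y=2M_Y/c.
\]
If two consecutive cuts of $Y$ lay in $P'$, the piece between them would have depth $\kappa$ in $P^*$, contrary to $s(P^*)<\kappa$.
Hence $P'$ is covered by at most two $Y$-pieces, and one of them, say $Q$, satisfies $v(Q\cap P')>M_Y/c$.
This piece is acceptable and overlaps $P^*$.
If $s(Q)\ge0$, then $(P^*,Q)$ is good.
Otherwise $Q$ is strictly inside an $X$-piece, which must be $P^*$, and $(P^*,Q)$ is good by \eqref{eq:nested}.
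Both cases contradict our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Represent each partition by its vector of piece lengths, a point of a simplex, and refer to pieces by their indices.
An \emph{option} is a pair of an $X$-piece and a $Y$-piece for an agent in $N$, an $X$-piece for an agent in $A$, and a $Y$-piece for an agent in $B$.
It is \emph{admissible} if it is a good pair or an acceptable piece, respectively.
Every agent has an admissible option by Lemma~\ref{lem:good}, and each option is admissible on a closed set of pairs of partitions.
Given a probability distribution $\sigma_i$ over the options of each agent $i$, the \emph{demand} for a piece is the expected number of agents whose option includes it.

Map $(X,Y,\sigma)$ to the set of all $(X',Y',\sigma')$ such that
\begin{itemize}
\item each $\sigma'_i$ is supported on options that are admissible at $(X,Y)$;
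\item in each of $X'$ and $Y'$, only pieces of minimum demand under $\sigma$ (within that partition) have positive length.
\end{itemize}
This correspondence on a product of simplices has nonempty convex values and a closed graph.
By Kakutani's theorem it has a fixed point $(X,Y,\sigma)$.

A piece of length zero is acceptable to nobody.
If $X$ had such a piece, the minimum demand in $X$ would be zero, so every piece of $X$ would have demand zero.
This is impossible, because the demands add up to $|N\cup A|$.
Thus all $X$-pieces have positive length and the same demand, which must be $1$.
The probabilities with which agents choose $X$-pieces therefore form a doubly stochastic matrix.
Its support contains a perfect matching, which turns $X$ into an allocation with envy ratio at most $c$.
We do the same for $Y$, choosing the two matchings independently.

For a piece $I$, let $\nu(I)$ be the number of pieces of the other partition that are strictly inside $I$.
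Whenever an agent in $N$ chooses a $Y$-piece with negative score, she also chooses an $X$-piece with positive score.
As all demands equal $1$, the number of $Y$-pieces with negative score exceeds the number of $X$-pieces with positive score by at most $|B|$.
The first number is $\sum_P\nu(P)$, and the second counts the $P$ with $\nu(P)\ge1$.
Together with the symmetric argument, this yields
\begin{equation}\label{eq:count}
\sum_{P\in X}\max\{\nu(P)-1,0\}\le|B|
\qquad\text{and}\qquad
\sum_{Q\in Y}\max\{\nu(Q)-1,0\}\le|A|.
\end{equation}

Now let $c$ decrease to $\sqrt2$ along a sequence on which the cuts converge and the matchings are constant.
The limiting allocations have envy ratio at most $\sqrt2$.
They also satisfy \eqref{eq:count}, since any strict containment in the limit already holds far enough along the sequence.

Finally, let $P$ be the piece of an agent $i\in N$ in $X$.
It is covered by at most $\nu(P)+2$ pieces of $Y$, each worth at most $\sqrt2\,u_i(Y)$ to her.
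By \eqref{eq:count}, we always have $\nu(P)\le|B|+1$, and $\nu(P)\le1$ for all but at most $|B|$ pieces.
This proves the statements about the first inequality, and those about the second are symmetric.
\end{proof}

\section{Instability Below Envy Ratio $\sqrt2$}
\label{sec:unstable}

We now show that the ratio in Theorem~\ref{thm:stable} cannot be lowered, even if the factors there are replaced by arbitrary functions of $|A|$ and $|B|$.

\begin{theorem}\label{thm:unstable}
There is an absolute constant $k$ such that the following holds for all $1\le c<\sqrt2$ and $L\ge1$.
There exist disjoint sets $N$ and $B$ of agents with piecewise constant valuations, where $|B|=k$, and agents $i,j\in N$ such that
\[
u_i(Y)\ge L\cdot u_i(X)\qquad\text{and}\qquad u_j(Y)\le u_j(X)/L
\]
for all allocations $X$ for $N$ and $Y$ for $N\cup B$ with envy ratio at most $c$.
\end{theorem}

Adding the $k$ newcomers one at a time, we find a step at which the utility of $i$ grows by a factor of at least $L^{1/k}$.
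This gives the following consequence.

\begin{corollary}
Let $1\le c<\sqrt2$.
Under any rule that selects an allocation with envy ratio at most $c$ for every profile of piecewise constant valuations, the arrival of one agent can multiply another agent's utility by an arbitrarily large factor.
\end{corollary}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:unstable}]
Since $c^2<2$, we can pick $h$ so that consecutive values among $1,h,2$ differ by a factor of more than $c$.
Consider an agent, called a \emph{runner}, who values two nearby cells at $1$ each and has an alternative worth $h$ elsewhere.
She cannot settle for the alternative if her cells lie in one piece, and she cannot settle for one cell if the alternative lies in one piece.

We place many runners along a \emph{track}, where the cuts essentially follow one of two periodic patterns.
One pattern separates the cells of every runner, and the other does not.
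A much smaller group of \emph{readers} determines the pattern.
Runners who leave the track crowd into a \emph{counter} and push out the readers living there, who in turn control two further tracks.
The effect of the newcomers thus doubles at every stage.
The main difficulty is that a runner whose alternatives are all cut may stay on a single cell and disrupt the pattern.
We keep such runners rare by arranging the alternatives along lines over a finite field.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}

Choose rational numbers $\delta\in(0,1)$ and $h$ with $c<(1-\delta)h$ and $ch<2(1-\delta)$; note that $1<h<2$.
An agent \emph{sees} $\alpha$ if she values some piece at $\alpha$ or more.
When the envy ratio is at most $c$:
\begin{itemize}
\item[(R1)] an agent who sees $(1-\delta)h$ has utility greater than $1$;
\item[(R2)] an agent who sees $2$ has utility greater than $h$;
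\item[(R3)] an agent who sees $1-\delta$ has utility greater than $h/2$.
\end{itemize}
We make no effort to optimize constants.
Fix a prime $r\ge10^{10}$, and let
\[
T=10^4,\qquad U=\lfloor 0.99\,r^2/T\rfloor,\qquad R=\lceil r^2/1000\rceil,\qquad k=r^2.
\]
Take an even $D$ with $2^D\ge9L$, and a complete binary tree whose nodes have depths $0,\dots,D+1$.

\medskip
\textbf{Rooms.}
The cake consists of intervals called \emph{rooms}, alternating with unit intervals called \emph{walls}, and it begins and ends with a wall.
Each wall has a \emph{guard}, an agent who values this wall uniformly and nothing else.
Nobody else values a wall.
Let $n'$ be the number of agents defined below, including the newcomers.
The first $K=\lceil(n'+1)/\delta\rceil$ rooms have length $1$ and form the \emph{lot}.
The remaining rooms may appear in any order.
A \emph{cell} is a unit interval, and all densities not specified below are zero.

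\textbf{Counter-Gadget.}
Each node $w$ of the tree has a \emph{counter} consisting of $r$ rooms, each made up of $r$ cells called \emph{seats}.
We index the rooms, and the seats within a room, by $\mathbb Z_r$.
The node also has $R$ identical agents, its \emph{readers}.
They have density $1/50$ on the counter of $w$, density $1$ on the lot, and density $h$ on certain cells called the \emph{switches} of $w$.

\textbf{Track-Gadget.}
Each node $w$ other than the root has one more room, its \emph{track}.
The track is built from intervals of length $15$ called \emph{links}.
Each link has two identical agents, its \emph{twins}, with density $1$ on the first and last cell of the link and density $h$ on the lot.
The first two cells of a link form its \emph{left end}, the last two its \emph{right end}, and the other eleven its \emph{core}.

A \emph{unit} is a translate of the following arrangement.
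It has the links
\[
I_t=[10t,\,10t+15],\qquad t=1,\dots,2T+1,
\]
whose union is its \emph{span}.
The middle cells $[10t+7,10t+8]$ for $t=1$ and $t=2T+1$ are switches of the \emph{parent} of $w$.
Each link $I_t$ with even $t$ has an agent, its \emph{runner}, with density $1$ on the cells $[10t+1,10t+2]$ and $[10t+13,10t+14]$.
Observe that the ends and switches of a unit are pairwise disjoint, that the cores of consecutive links overlap, and that the unit is symmetric under reflection.

The interior of the track contains $U$ units with disjoint spans.
Between any two consecutive units there is one extra link, disjoint from both.
We label the $UT$ runners of $w$ with distinct pairs $(\alpha,\beta)\in\mathbb Z_r^2$.
For every $z\in\mathbb Z_r$, runner $(\alpha,\beta)$ also has density $h$ on seat $\alpha z+\beta$ in room $z$ of the counter of $w$.

\textbf{Instance.}
For each $e\in\{D,D+1\}$, there is an \emph{observation room} made up of $2^e$ cells, one for each node of depth $e$.
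Each of these cells is a switch of the corresponding node.
The room has an \emph{observer}, who has density $1$ on it.
Every node thus has at most $4U+1$ switches.
The agents described so far form $N$.
The set $B$ has one agent for each of the $r^2$ seats in the counter of the root, and she has density $1$ on that seat.

\medskip
Fix an allocation with envy ratio at most $c$, for either $N$ or $N\cup B$.
All utilities are positive, so the cuts are distinct.
Each guard's piece overlaps her wall, so no other piece contains that wall.
Hence the piece of any other agent overlaps exactly one room, and we say that she \emph{lives} there.
A guard's piece can only overlap the rooms next to her wall.
Consequently:
\begin{equation}\label{eq:rooms}
\parbox{0.85\textwidth}{If $g$ agents live in a room, then at most $g+2$ pieces overlap it, and its interior contains at most $g+1$ cuts.}
\end{equation}

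\begin{claim}\label{clm:links}
Every link is cut, and the piece of a twin who lives in a track overlaps both of her cells.
The piece of a reader who lives in a track or an observation room overlaps exactly one of her switches, and covers more than half of it.
\end{claim}

\begin{proof}
At most $n'+K+1$ pieces overlap the lot, so one of them covers a total length of at least $K/(n'+K+1)\ge1-\delta$ of it.
Thus every twin sees $(1-\delta)h$ and every reader sees $1-\delta$.
By (R1), the piece of a twin in the track overlaps both of her cells.
This can be true for only one of the two twins of a link.
The other one lives in the lot and has utility at most $h$, so by (R2) no piece contains the link.
Between any two switches of a track lies an entire link, so no piece overlaps both.
A reader has at most one switch in an observation room.
The last assertion now follows from (R3).
\end{proof}

Call a node \emph{low} if one of its readers has utility at most $1$, and \emph{high} if its readers see $2$.
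By (R1), \emph{every switch of a low node is cut}.
By (R2) and Claim~\ref{clm:links}, \emph{no reader of a high node lives in a track or an observation room}.
Call a runner \emph{poor} if her utility is at most $1$.

\begin{claim}\label{clm:poor}
Every non-root node has at most $200r$ poor runners.
\end{claim}

\begin{proof}
Only the runners and readers of the node can live in its counter.
By \eqref{eq:rooms}, at most $UT+R+r\le0.995\,r^2$ seats are cut, so at least $r^2/200$ are not.
Draw $(\alpha,\beta)\in\mathbb Z_r^2$ uniformly, and let $Z$ be the number of rooms $z$ in which seat $\alpha z+\beta$ is not cut.
The values $\alpha z+\beta$ are uniform and pairwise independent, so $\mathbb E[Z]\ge r/200$ and $\operatorname{Var}[Z]\le\mathbb E[Z]$.
Chebyshev's inequality gives $\Pr[Z=0]\le200/r$, so at most $200r$ pairs have $Z=0$.
By (R1), the label of every poor runner is such a pair.
\end{proof}

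\begin{claim}\label{clm:track}
Let $w$ be a node whose parent is low or high.
All but at most $401r$ units in the track of $w$ have the following property.
If the parent is low, every runner of the unit lives in the track.
If the parent is high, every runner of the unit is poor or lives in the counter of $w$.
\end{claim}

\begin{proof}
An agent \emph{holds} a link if she lives in the track and is either a twin of the link or a non-poor runner of the link.
Her piece overlaps both of her cells, so it contains the core.
Hence a link has at most one holder, and two consecutive links of a unit are never both held.

We let each agent who lives in the track, other than a poor runner, \emph{mark} exactly one endpoint of her piece.
A holder's piece contains the core but not the whole link.
So its left endpoint lies in the left end of the link or its right endpoint lies in the right end, and she marks such an endpoint.
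A reader can live in the track only if the parent is low.
In that case her switch is cut, and she marks an endpoint of her piece in the interior of the switch.
By Claim~\ref{clm:links} there is at most one reader per switch.
Since ends and switches are pairwise disjoint, different agents mark different cuts.

If $p$ poor runners live in the track, then by \eqref{eq:rooms} at most $p+1$ cuts in its interior are unmarked.
Call a unit \emph{clean} if its span contains neither an unmarked cut nor the entire piece of a poor runner.
By Claim~\ref{clm:poor}, all but at most $2p+1\le401r$ units are clean.

Consider a clean unit.
Each cut in its span is marked by the owner of exactly one of the two adjacent pieces.
The owner of a piece between two consecutive cuts of the span marks exactly one of these two cuts.
It follows that either every cut in the span is marked from its left, or every cut is marked from its right.
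By symmetry, assume the former.
Then each cut in the span lies in the right end of a held link or in a switch occupied by a reader.

For $2\le t\le2T$, the link $I_t$ meets no switch, and the only right ends that it meets are those of $I_{t-1}$ and $I_t$.
As $I_t$ is cut, exactly one of $I_{t-1}$ and $I_t$ is held.
There are two cases:
\begin{itemize}
\item If the parent is high, no reader is present, so the cut in $I_1$ lies in its right end.
Thus $I_1$ is held, and no even link is.
Every runner of the unit is therefore poor or lives in the counter.
\item If the parent is low, the switch in the core of $I_1$ is cut.
Thus $I_1$ is not held, and every even link is.
If a twin held an even link, her piece would contain both cells of its runner.
That runner would see $2$ and have utility at most $h$, contradicting (R2).
So every runner of the unit holds her link.\qedhere
\end{itemize}
\end{proof}

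\begin{claim}\label{clm:flip}
The children of a low node are high, and the children of a high node are low.
The root is high if the population is $N$, and low if it is $N\cup B$.
\end{claim}

\begin{proof}
Suppose that the parent of $w$ is low, or that $w$ is the root and $B$ is absent.
By Claim~\ref{clm:track}, at most $401rT+R$ agents live in the counter of $w$.
By \eqref{eq:rooms}, its rooms are divided into at most $401rT+R+2r\le r^2/500$ parts in total.
One of these has length at least $500$, so $w$ is high.

Suppose next that the parent of $w$ is high.
By Claims~\ref{clm:poor} and~\ref{clm:track}, at least
\[
UT-401rT-200r\ge0.989\,r^2
\]
non-poor runners live in the counter.
Each has utility greater than $1>h/2$, so she owns more than half of a seat.
Hence at most $0.011\,r^2$ seats are contained in pieces of readers.
This last bound also holds if $w$ is the root and $B$ is present, because each newcomer's piece overlaps her seat.

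In both of these situations, a reader who lives in the counter and has utility greater than $1$ owns a length of more than $50$ in one room, and so at least $49$ entire seats.
There are at most $0.0003\,r^2$ such readers.
By Claim~\ref{clm:links}, at most $4U+1\le0.0004\,r^2$ readers of $w$ live in tracks or observation rooms.
Readers in the lot have utility at most $1$.
Since $R>0.0007\,r^2$, the node $w$ is low.
\end{proof}

It remains to consider the observer for depth $e\in\{D,D+1\}$.
If all nodes of depth $e$ are low, then every cell of her room is cut, and her utility is less than $2$.
If they are all high, then she is the only agent living in the room.
By \eqref{eq:rooms} she sees $2^e/3$, and her utility is at least $2^e/(3c)\ge2L$.
By Claim~\ref{clm:flip}, the nodes of even depth are high in $X$ and low in $Y$, and the reverse holds at odd depth.
We may therefore take $i$ to be the observer for depth $D+1$ and $j$ the observer for depth $D$.
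\qed

\section{Fixed Orderings}
\label{sec:order}

We now turn to our second requirement.
An allocation for agents $1,\dots,n$ is \emph{ordered} if each agent $i$ receives the $i$th piece $[x_{i-1},x_i]$.

\begin{theorem}\label{thm:greedy}
Given piecewise constant valuations that admit an ordered envy-free allocation, an ordered $1/2$-envy-free allocation can be computed in polynomial time.
\end{theorem}

\begin{proof}
For $j=1,\dots,n-1$, let $x_j$ be the largest point in $[x_{j-1},1]$ such that $v_i([x_{j-1},x_j])\le1/2$ for all $i\ne j$.
Each $x_j$ is $1$, a breakpoint of a density, or an affine function of $x_{j-1}$ with coefficients of polynomial size.
So these points can be computed in polynomial time.

Let $x_1^*,\dots,x_{n-1}^*$ be the cuts of an ordered envy-free allocation.
In that allocation, nobody values another agent's piece at more than $1/2$.
Thus $x_{j-1}\ge x^*_{j-1}$ implies $x_j\ge x_j^*$, and by induction $[x_{n-1},1]\subseteq[x_{n-1}^*,1]$.
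Each of our pieces, including the last, is therefore worth at most $1/2$ to everyone but its owner.
\end{proof}

This algorithm pays no attention to how much the agents value their own pieces.
Nevertheless, its guarantee is the best possible.

\begin{theorem}\label{thm:order}
For all constants $0\le\varepsilon<1/2$ and $c\ge1$, it is NP-hard to distinguish between the following cases, even for piecewise uniform valuations:
\begin{itemize}
\item there is an ordered envy-free allocation;
\item no ordered allocation is $\varepsilon$-envy-free, and none has envy ratio at most $c$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the following result of \citet{BellareGoLuRu93}, usually stated for the equivalent \textsc{Set Cover} problem.
For every constant $C$, given a family of nonempty subsets of $[q]$ and an integer $k\le q$, it is NP-hard to distinguish whether some $k$ elements hit every set of the family or no $Ck$ elements do.
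Choose an integer $s>c$ with $(s-1)/(2s+1)>\varepsilon$, and take $C=s+1$.
Let $b=\max\{q,3\}$.

The cake is a row of unit cells, and each agent values some of them uniformly.
A \emph{block} consists of $s$ consecutive cells, and a \emph{strip} of $b$ consecutive blocks.
Each gadget below occupies an interval and has its own ordered list of agents.

\medskip
\textbf{Choice-Gadget.}
This gadget has $q$ strips, one for each element $e\in[q]$.
Number the cells of each strip $0,\dots,bs-1$.
There are $bs+q-1$ agents, and the $j$th of them values cell $j-e$ of strip $e$ for every $e\in[q]$ for which this cell exists.
To \emph{select} $e$, we divide strip $e$ into single cells and make every other strip one piece.
The $j$th agent then receives strip $j$ if $j<e$, cell $j-e$ of strip $e$ if $e\le j<e+bs$, and strip $j-bs+1$ otherwise.
Her piece contains one of her cells and no piece contains two, so she has no envy.

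\textbf{Or-Gadget.}
From left to right, this gadget consists of a \emph{reserve} of $2bs-b$ cells, a strip called the \emph{left door}, a \emph{middle strip}, a strip called the \emph{right door}, and another reserve of $2bs-b$ cells.
It has one agent for each reserve cell, one for each block of a door, and one for the middle strip, in the corresponding order.
We call these intervals the \emph{homes} of the agents.
There are three intended layouts.
\begin{itemize}
\item When \emph{both doors are shut}, every agent receives her home.
\item When \emph{the left door is open}, the first agent receives the whole left reserve.
The next $2bs$ agents, ending with the middle agent, receive one cell each of the left door and the middle strip.
The others receive their homes.
\item When \emph{the right door is open}, we use the mirror image of the previous layout.
\end{itemize}
A reserve agent or middle agent values every cell that forms her entire piece in one of these layouts.
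She has no envy in any of them, since her own piece contains one of her cells and no other piece contains two.

Each door has a \emph{target}, which is a strip in another gadget.
The $t$th agent of the door values $2s+1$ cells: her home, the $t$th block of the target, and the cell that she receives when her door is open.
This last cell is in the middle strip, as $bs\ge b+1$.
She has no envy if her door is shut, or if it is open and the target is divided into single cells.

\textbf{Start-Gadget.}
This gadget has $b$ cells, $b$ agents, and a target strip in another gadget.
The $t$th agent values the $t$th cell and the $t$th block of the target.
If each agent receives her cell and the target is divided into single cells, none of them has envy.

\textbf{Instance.}
Create $k$ Choice-Gadgets.
For each set $S$ of the family, let $J_1,\dots,J_w$ be the $w=k|S|$ strips in these gadgets that correspond to elements of $S$.
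Create a Start-Gadget and Or-Gadgets $G_1,\dots,G_w$ for $S$.
The target of the Start-Gadget is the middle strip of $G_1$.
The left door of $G_t$ has target $J_t$.
The target of its right door is the middle strip of $G_{t+1}$ if $t<w$, and $J_w$ if $t=w$.

Line up all gadgets, with a \emph{fence} between any two consecutive ones and at both ends of the cake.
If there are $W$ fences and $n_0$ gadget agents, each fence has $M=n_0+W$ cells and $M$ agents.
Its $t$th agent values only its $t$th cell, which is her \emph{home}.
All agents are ordered according to the positions of their gadgets and fences.
The construction takes polynomial time.

\medskip
First, suppose that $e_1,\dots,e_k$ hit every set.
Select $e_g$ in the $g$th Choice-Gadget.
For each set $S$, some strip $J_t$ is now divided into single cells.
Open the right doors of $G_1,\dots,G_{t-1}$ and the left door of $G_t$, and keep the other doors shut.
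Give each agent of a fence or Start-Gadget her cell.
The targets of all Start-Gadgets and all open doors are divided into single cells, so this ordered allocation is envy-free.

Conversely, consider an ordered allocation that is $\varepsilon$-envy-free or has envy ratio at most $c$.
An agent of a fence or door is \emph{at home} if her piece overlaps her home.
The fence or door \emph{stands} if at least one of its agents is at home.

\begin{claim}\label{clm:fence}
Every fence stands.
\end{claim}

\begin{proof}[Proof of Claim]
A fence agent who is not at home has utility $0$.
This is impossible under a bounded envy ratio, and under $\varepsilon$-envy-freeness it requires at least three pieces to overlap her home.
Her home then has two cuts in its interior and a piece of positive length strictly inside it.
Associating with each agent her own piece if she is at home, and such an inner piece otherwise, we find $M$ distinct pieces that overlap the fence.
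So the interior of every fence contains at least $M-1$ cuts, and that of a fence that does not stand contains at least $2M$.
If there were such a fence, the number of cuts would be at least $(W-1)(M-1)+2M=WM+n_0+1$, whereas it is $WM+n_0-1$.
\end{proof}

By Claim~\ref{clm:fence} and the ordering, the piece of a gadget agent overlaps no other gadget.
Thus an agent of a Start-Gadget, or a door agent who is not at home, receives at most the value of one cell.
If a block that she values were not cut, her envy would be at least $(s-1)/(2s+1)>\varepsilon$, and she would value some piece at more than $c$ times her own.
Hence \emph{every block valued by such an agent is cut}.

\begin{claim}\label{clm:stand}
If a fence or door stands, then all cuts between consecutive agents of that fence or door lie in its interior.
\end{claim}

\begin{proof}[Proof of Claim]
Let its agents be $a+1,\dots,a+\ell$, with homes $H_1,\dots,H_\ell$.
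We have seen that the home of an agent who is not at home is cut.
Let $a+p$ be the last agent who is at home.
Then $x_{a+p-1}$ lies strictly to the left of the right endpoint of $H_p$, and each of $H_{p+1},\dots,H_\ell$ has a later cut in its interior.
Therefore $x_{a+\ell-1}$ lies strictly to the left of the right endpoint of $H_\ell$.
Symmetrically, $x_{a+1}$ lies strictly to the right of the left endpoint of $H_1$.
\end{proof}

By Claim~\ref{clm:stand}, if $g$ agents lie between two standing fences or doors in the ordering, then at most $g+1$ cuts lie between these fences or doors on the cake.

Call a strip \emph{broken} if all $b$ of its blocks are cut.
The target of a Start-Gadget is broken, and so is the target of any door that does not stand.
If both doors of an Or-Gadget stand, its middle strip contains at most $2<b$ cuts and is not broken.
So whenever a middle strip is broken, the target of one of its two doors is broken as well.
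Following the sequence $G_1,\dots,G_w$ of a set $S$, we conclude that one of $J_1,\dots,J_w$ is broken.
Thus the elements that have a broken strip in some Choice-Gadget hit every set.

Finally, a Choice-Gadget contains at most $bs+q\le b(s+1)$ cuts, and hence at most $s+1$ broken strips.
We have found at most $k(s+1)=Ck$ elements that hit every set, as required.
\end{proof}

\section{Conclusion}

We have determined two thresholds for contiguous cake cutting with additive valuations.
A pair of allocations can always absorb a bounded change of population with bounded changes in utility exactly when the permitted envy ratio is at least $\sqrt2$.
For piecewise constant valuations and a fixed ordering that admits an envy-free allocation, the smallest constant additive envy attainable in polynomial time is $1/2$, unless $\mathrm{P}=\mathrm{NP}$.

Theorem~\ref{thm:stable} treats two populations at a time.
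It would be interesting to know whether ratio $\sqrt2$ also suffices along an entire sequence of arrivals, or even for a single approximately population-monotonic rule.
We also leave open the thresholds for the other constraints of \citet{GoldbergHoSu20}, namely a prescribed leftmost agent and a prescribed cut.

Finally, our results do not decide whether a constant envy ratio below $2$ can be achieved in polynomial time when the ordering is free.
They do show that amplifiers like the one in Section~\ref{sec:unstable}, which are natural building blocks for hardness proofs, cease to exist at $\sqrt2$.
This makes $\sqrt2$ a natural target for algorithms.

\end{document}
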